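# Exponential inequalities in several variables and decay of correlations

Claude

*Autonomous unpublished manuscript*

**Summary.** Summable decay of correlations against $L^1$ gives exponential inequalities for ergodic sums ([DP], [MD]). We study what it gives for Lipschitz functions of $n$ variables. On a finite-alphabet shift with distance $\theta^k$, correlations of Lipschitz functions against $L^1$ cannot decay faster than $\theta^k$, point masses aside. The rate $\theta^{k-k^\alpha}$ implies a Gaussian inequality if $\alpha<1/2$. If $1/2<\alpha<1$ and there are at least eight letters, the largest variance it allows has exact order $n^{2\alpha}$. The case $\alpha=1/2$ is left open. We also construct Lebesgue-preserving $C^1$ expanding maps, with exponential decay for $BV$ against $L^1$, whose variances exceed any prescribed $o(n^2)$ infinitely often.

*Keywords:* concentration inequalities, chains with complete connections, expanding maps.
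*AMS classification:* 60E15, 37A25, 37A50.

In [MD], Maume-Deschamps estimates conditional probabilities and potentials from one orbit. Her tool is a Hoeffding-type inequality for ergodic sums, adapted from [DP]. It needs only that correlations between a regular observable and an $L^1$ observable be summable. Her Remark 2 points out that an inequality for functions of several variables, like that of [CMS], could be useful for the same estimation problem. We ask how far her mixing hypothesis goes in this direction.

Inequalities in several variables are known under additional structure: piecewise smooth expanding maps [CMS], Hölder Gibbs measures and Young towers [CG], and kernels with summable variations [CGT1]. The general criteria of [Ma], [R], [DGW] require that changing the past have a bounded total effect on the future. On the negative side, [CGT1] gives counterexamples whose kernels have several compatible measures, and [CGT2] shows that the blowing-up property does not imply Gaussian concentration. We know of no earlier counterexample among shifts or expanding maps with exponential decay against $L^1$.

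To be precise, let $A$ be finite, let $\sigma$ be the shift on $\Sigma=A^{\mathbb N}$, and let $\mu$ be an invariant probability. Fix $0<\theta<1$. Put $d(x,y)=\theta^{\min\{i:\,x_i\ne y_i\}}$ and write $L(\psi)$ for the Lipschitz constant of $\psi$.

**Definition 1** For $k\ge1$, let
$$\Phi(k)=\sup\{|\mathrm{Cov}_\mu(\psi,\varphi\circ\sigma^k)|:\ L(\psi)\le1,\ \|\varphi\|_1\le1\}.$$
For $K:\Sigma^n\to\mathbb R$, let $L_0,\dots,L_{n-1}$ be its Lipschitz constants in the separate variables, and let $\bar K(x)=K(x,\sigma x,\dots,\sigma^{n-1}x)$. Put
$$V_n(\mu)=\sup\{\mathrm{Var}_\mu\bar K:\ L_0,\dots,L_{n-1}\le1\}.$$
We say that $\mu$ satisfies the *Gaussian inequality* if, for some $C$ and all $n$, $K$, $t>0$,
$$\mu(|\bar K-\mu(\bar K)|>t)\le2\exp\Big(-\frac{t^2}{C\sum_iL_i^2}\Big).$$

The Gaussian inequality implies $V_n=O(n)$. Our hypothesis involves a nondecreasing sequence $m(k)\ge1$.

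**Assumption 1** $\quad\Phi(k)\le2\,\theta^{\,k-m(k)}$ for all $k\ge1$.

**Remarks 1** Unless $\mu$ is a point mass, some letter $o$ has probability in $(0,1/2]$. The function $\psi=\theta^k\mathbf 1_{\{x_k=o\}}$ then gives $\Phi(k)\ge\theta^k/2$. Thus $m$ measures the distance to the fastest possible decay. If $m(k)=o(k)$, then $\Phi$ decays exponentially and the inequalities of [MD] apply.

Our main result is a threshold at $m(k)=\sqrt k$, up to a logarithmic factor. Assumption 1 implies the Gaussian inequality if $\sum m(k)k^{-3/2}<\infty$. If $m(k)\ge\sqrt k$ and $m(k)/\sqrt k\to\infty$, it does not even imply $V_n=O(n)$, already for chains on eight letters with a continuous positive potential.

Section 1.1 proves the upper bound. Section 1.2 constructs the chains and finds the exact worst variance for $m(k)=k^\alpha$ with $0\le\alpha<1$, $\alpha\ne1/2$. Section 1.3 carries the construction over to $C^1$ expanding maps. Section 1.4 records what remains open.

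## 1.1 Exponential inequalities for functions of several variables

As in [MD], we reverse time. Let $(Y_t)_{t\in\mathbb Z}$ be the stationary process such that $(Y_0,Y_{-1},\dots)$ has law $\mu$, and let $\mathcal M_s$ be generated by $(Y_t)_{t\le s}$. By $L^1$–$L^\infty$ duality,
$$\Phi(k)=\sup_{L(\psi)\le1}\big\|\mathbb E(\psi(Y_k,Y_{k-1},\dots)\mid\mathcal M_0)-\mu(\psi)\big\|_\infty.\tag{1.1}$$
We say that $f:A^k\to\mathbb R$ *has bounds* $\mathbf c=(c_1,\dots,c_k)$ if changing the $i$th letter changes $f$ by at most $c_i$.

**Lemma 1.1.1** *Suppose Assumption 1 holds. Let $k\le n$ and $\beta_i=\min(1,2\theta^{i-m(n)})$. Almost surely, for every $f$ with bounds $\mathbf c$,*
$$|\mathbb E(f(Y_1,\dots,Y_k)\mid\mathcal M_0)-\mathbb Ef(Y_1,\dots,Y_k)|\le2\sum_ic_i\beta_i .$$
*Moreover $\sum_{i\ge1}\beta_i\le3m(n)/(1-\theta)$.*

*Proof.* An indicator depending on $(Y_i,\dots,Y_k)$ has Lipschitz constant at most $\theta^{-(k-i)}$ in (1.1). So the conditional law of this vector is within $\beta_i$ of its law in total variation.

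Fix a letter $o$ and let $f_i(y)=f(o,\dots,o,y_{i+1},\dots,y_k)$. Then $f_k$ is constant and $f-f_k=\sum_{i=1}^k(f_{i-1}-f_i)$. The $i$th term depends only on $y_i,\dots,y_k$ and is bounded by $c_i$. This proves the first claim. Finally, $\sum\beta_i\le m(n)+2/(1-\theta)$. ∎

Combined with this lemma, the martingale method of [R] gives $V_n=O(n\,m(n)^2)$, which is linear only for bounded $m$. We cut the time interval recursively instead. For sums, dyadic arguments and the series below are due to Peligrad, Utev and Wu [PUW], following Maxwell and Woodroofe. Here the cutting point has to be adapted to the function.

Call $Z$ *$\kappa$-subgaussian given $\mathcal F$* if $\mathbb E(e^{\lambda(Z-\mathbb E(Z|\mathcal F))}\mid\mathcal F)\le e^{\lambda^2\kappa^2/2}$ for all real $\lambda$. We use three standard facts.

* If $|Z|\le r$, then $Z$ is $r$-subgaussian (Hoeffding's lemma).
* The parameter of a sum is at most the sum of the parameters (Hölder's inequality).
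* If $Z$ is $\kappa$-subgaussian given $\mathcal F'\supset\mathcal F$, and $\mathbb E(Z|\mathcal F')$ is $\kappa'$-subgaussian given $\mathcal F$, then $Z$ is $\sqrt{\kappa^2+\kappa'^2}$-subgaussian given $\mathcal F$.

**Theorem 1.1.2** *Suppose Assumption 1 holds, and let $\Gamma_n=\sum_{k=1}^{2n}m(k)k^{-3/2}$. For every separately Lipschitz $K:\Sigma^n\to\mathbb R$ and every $t>0$,*
$$\mu(|\bar K-\mu(\bar K)|>t)\le2\exp\Big(-\frac{(1-\theta)^4\,t^2}{5000\,\Gamma_n^2\sum_iL_i^2}\Big).$$
*In particular $V_n=O(n\Gamma_n^2)$, and the Gaussian inequality holds if $\sum m(k)k^{-3/2}<\infty$.*

*Proof.* Let $\kappa_n$ be the least constant such that every $f:A^n\to\mathbb R$ with bounds $\mathbf c$ is $\kappa_n\|\mathbf c\|_2$-subgaussian, both under the law of $(Y_1,\dots,Y_n)$ and, almost surely, under its conditional law given $\mathcal M_0$. This sequence is finite and nondecreasing, and $\kappa_1\le1$.

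Let $n\ge2$, let $f$ have bounds $\mathbf c$, and put $c_i=0$ for $i>n$. The interval $[n/3,2n/3]$ contains at least $n/4$ integers $s$. By Cauchy–Schwarz, for each $i$ the average of $c_{s+i}$ over these $s$ is at most $2\|\mathbf c\|_2/\sqrt n$. Hence one of them satisfies
$$r:=2\sum_{i\ge1}c_{s+i}\beta_i\le\frac{12\,m(n)}{(1-\theta)\sqrt n}\|\mathbf c\|_2 .$$
Split $\mathbf c=(\mathbf c',\mathbf c'')$ after coordinate $s$. Put $\kappa=\kappa_{\lfloor2n/3\rfloor}$, and let $\mathcal F$ be $\mathcal M_0$ or the trivial $\sigma$-algebra.

By stationarity, $Z=f(Y_1,\dots,Y_n)$ is $\kappa\|\mathbf c''\|_2$-subgaussian given $\mathcal M_s$. The function $h(y)=\mathbb Ef(y,Y_{s+1},\dots,Y_n)$ has bounds $\mathbf c'$, and Lemma 1.1.1 gives
$$|\mathbb E(Z|\mathcal M_s)-h(Y_1,\dots,Y_s)|\le r.$$
So, given $\mathcal F$, the parameter of $Z$ is at most
$$\big(\kappa^2\|\mathbf c''\|_2^2+(\kappa\|\mathbf c'\|_2+r)^2\big)^{1/2}\le\kappa\|\mathbf c\|_2+r.$$
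Since $m$ is nondecreasing, we obtain
$$\kappa_n-\kappa_{\lfloor2n/3\rfloor}\le\frac{12\,m(n)}{(1-\theta)\sqrt n}\le\frac{48}{1-\theta}\sum_{n\le k<3n/2}\frac{m(k)}{k^{3/2}}.$$
The ranges of summation met when iterating are disjoint. Therefore $\kappa_n\le49\,\Gamma_n/(1-\theta)$.

Now let $\Lambda=(\sum L_i^2)^{1/2}/(1-\theta)$ and $f(x_0,\dots,x_{n-1})=\bar K(x_0,\dots,x_{n-1},o,o,\dots)$. Then $|\bar K-f|\le\sum_jL_j\theta^{n-j}\le\Lambda$. Also $f$ has bounds $c_i=\sum_{j\le i}L_j\theta^{i-j}$, and $\|\mathbf c\|_2\le\Lambda$ by Young's inequality. Thus $\bar K$ is subgaussian with parameter $50\,\Gamma_n\Lambda/(1-\theta)$. Chernoff's bound finishes the proof. ∎

**Corollary 1.1.3** *If $\Phi(k)^{1/k}\to\theta$, then $V_n=o(n^2)$.*

*Proof.* Assumption 1 holds with some $m(k)=o(k)$, and then $\Gamma_n=o(\sqrt n)$. ∎

## 1.2 Lower bounds for chains with complete connections

Call $m$ *admissible* if it is nondecreasing, $\sqrt k\le m(k)\le k$, and $m(k)/k$ is nonincreasing and tends to $0$. Call it *regular* if, in addition, $m(k)/k^b$ is nonincreasing for some $b<1$. In this section $m$ is admissible, and
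$$v(n)=\begin{cases}m(n)&\text{if $m$ is regular,}\\ m(n)/\ln\big(en/m(n)\big)&\text{otherwise.}\end{cases}$$

We plant blocks of length $N$, each carrying about $m(N)$ slightly biased parity checks. Many letters must be changed to imitate such a block. Yet a short stretch of unobserved letters randomizes the checks that cross it, so correlations do not see the block.

Parity checks are a classical way of hiding dependence ([OW], [BP]). The mixture of finite-memory rules on widely separated scales follows [K] and [BK]. What has to be arranged here is that the checks are hidden at every distance at once.

### 1.2.1 Systems of parity checks

Put $G(k)=\lfloor m(k)/4\rfloor$. Fix an integer $k_*\ge1600$ with $\sum_{k\ge k_*}2k\,2^{-\sqrt k/8}<1$.

Let $N$ be a large power of $2$. Let $r$ be the largest power of $2$ not exceeding $(1-b)m(N)/256$ if $m$ is regular, and not exceeding $m(N)/16$ otherwise. Put
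$$h=N/(2r),\qquad P=\{N/2+h,\ N/2+2h,\ \dots,\ N\},$$
so that $|P|=r$. Intervals of times are always intervals of integers.

**Lemma 1.2.1** *There are sets $S_p\subset[1,p)$, $p\in P$, with the following property.*

(H) *For all $k\ge k_*$ and $s\ge0$, the indicators of the sets $S_p\cap(s,s+G(k)]$, for $p\in P\cap(s+G(k),s+k]$, are linearly independent over $\mathbb F_2$.*

*If $m$ is regular, the $S_p$ can be taken pairwise disjoint.*

*Proof.* **General case.** We use a random Toeplitz matrix, as for convolutional codes. Let $(\gamma_d)_{d\ge1}$ be independent fair bits, and let $S_p=\{i\in[1,p):\gamma_{p-i}=1\}$.

Fix $k$. An interval of length $k$ contains at most $m(k)/8+1$ points of $P$. For $k\le N$ this follows from $k/h\le km(N)/(8N)\le m(k)/8$, and for $k>N$ from $r\le m(k)/16$.

A failure of (H) gives $s$ and a nonempty $Q\subset P\cap(s+G(k),s+k]$ with
$$\sum_{p\in Q}\gamma_{p-i}=0\qquad\text{for all }s<i\le s+G(k).$$
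This event depends only on the translate $Q-s$. There are at most $k\,2^{m(k)/8}$ translates: choose the least element, then a subset of the following terms of the progression. Each event has probability $2^{-G(k)}$, because each decrease of $i$ brings in the new bit $\gamma_{\max Q-i}$. The total probability of failure is at most $\sum_{k\ge k_*}2k\,2^{-m(k)/8}<1$.

**Regular case.** Put $\ell(d)=2+\lfloor m(d)/16\rfloor$, $d_0=1$ and $d_{i+1}=d_i+\ell(d_i)$. For $p\in P$ and $d_i\le N$, define the cell
$$C_{p,i}=\{p-d:\ d_i\le d<d_{i+1}\}\subset\mathbb Z.$$
Since $d_{i+1}\le4d_i$, a cell $C_{p,i}$ containing an integer $x$ has at least $\max(2,m(p-x)/64)$ elements. The $(l+1)$th point $p>x$ of $P$ satisfies $p-x>lh$, and $m(lh)\ge m(N)(l/2r)^b$. Hence
$$\sum_{C\ni x}\frac1{|C|}\le\frac12+\frac{64}{m(N)}\sum_{l=1}^{r-1}\Big(\frac{2r}l\Big)^b\le\frac12+\frac{128\,r}{(1-b)m(N)}\le1 .$$
Summing over $x$ shows that any family of cells covers at least as many points as it has members. By Hall's theorem the cells have distinct representatives. Let $S_p$ consist of the positive representatives of the cells $C_{p,i}$.

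Take $k,s,p$ as in (H). The cells $C_{p,i}$ meeting $(s,s+G(k)]$ cover it and have length at most $\ell(k)$. As $m(k)\ge40$, we have $G(k)\ge2\ell(k)$, so this interval contains a whole cell. The sets in (H) are therefore nonempty and disjoint. ∎

### 1.2.2 The chain and its mixing rate

Fix $0<\eta\le1$ and put $k_0=N_0=0$. For $j=1,2,\dots$ make the following choices, in this order.

1. Choose an integer $k_j\ge\max(k_*,k_{j-1}+1)$ with $m(k_j)\ge8N_{j-1}$.
2. Put $\delta_j=10^{-4}\eta\,2^{-j}\theta^{k_j}/k_j$.
3. Choose a power of two $N_j\ge8$, with $r_j,h_j,P_j,(S^j_p)$ as above and $a_j=\log_2(8N_j)$, such that
$$a_j\le m(N_j/2)/4,\qquad h_j\ge2N_{j-1},\qquad r_j/N_j\le2^{-j-1}.$$

Every sufficiently large $N_j$ meets these conditions. The order matters: $N_j$ may be taken as large as we wish after $\delta_j$ is fixed.

Take $A=\mathbb F_2^3$ and $Y_t=(u_t,\xi_t,z_t)$. The *noise* consists of fair bits $u_t,\xi_t,\varepsilon_t$ and levels $\lambda_t\in\{0,1,\dots\}$ with $\mathbb P(\lambda_t=j)=\delta_j$ for $j\ge1$, all independent.

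A time $\tau$ is a *$j$-marker* if $(u_{\tau-a_j+1},\dots,u_\tau)=(1,0,\dots,0)$. This event has probability $1/(8N_j)$. For two distinct times, these events are incompatible or independent.

A time $t$ is a *$j$-check* if the last $j$-marker $\tau<t$ satisfies $p=t-\tau\in P_j$. Its *parity* is
$$Z_t^j=\sum_{i\in S_p^j}\xi_{\tau+i}.$$
Whether $t$ is a $j$-check, and its parity, depend only on $(u,\xi)$ in $(t-2N_j,t)$. Define
$$z_t=\begin{cases}Z_t^j&\text{if $\lambda_t=j\ge1$ and $t$ is a $j$-check,}\\ \varepsilon_t&\text{otherwise.}\end{cases}$$
The process $Y$ is stationary. Its potential, that is, the conditional probability of $Y_t$ given the past, is
$$g(Y_t,Y_{t-1},\dots)=\frac18\Big(1+\sum_j\delta_j\chi_j\Big),\qquad\chi_j=(-1)^{z_t+Z_t^j}\,\mathbf 1_{\{t\text{ is a $j$-check}\}}.\tag{1.2}$$
It is continuous, and $|8g-1|\le10^{-4}\eta$. We may also stop after the first level, putting $k_2=\infty$ and $\delta_j=0$ for $j\ge2$. Then $Y$ is a Markov chain of finite order.

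To *truncate at level $j$* on $[1,k]$ is to replace each $\lambda_t>j$ in this interval by $0$. If $k\le k_{j+1}$, then
$$\mathbb P(\text{truncation changes something})\le k\sum_{i>j}\delta_i\le10^{-4}\theta^k.\tag{1.3}$$

**Lemma 1.2.2** *For any two pasts $(Y_t)_{t\le0}$, the conditional laws of $(Y_t)_{m(k)<t\le k}$ are within $\theta^k$ in total variation. Consequently Assumption 1 holds.*

*Proof.* Let $k_j<k\le k_{j+1}$. By (1.3), it suffices to show that after truncation at level $j$ the law does not depend on the past at all. This is clear for $j=0$, so let $j\ge1$.

Write $M=\lfloor m(k)\rfloor$ and $G=G(k)$. Put $s_0=a_j$ if $k>N_j/2$, and $s_0=0$ otherwise. Our choices give
$$s_0+G+2N_{j-1}\le\tfrac34m(k)\le M.\tag{1.4}$$
Call $\xi_i$, $s_0<i\le s_0+G$, the *free bits*. By (1.4), checks of level less than $j$ in $(M,k]$ involve neither the past nor the free bits.

Fix the past and condition on $(u_t,\lambda_t)_{t\ge1}$. Let $\tau^*$ be the first $j$-marker after $a_j$, which does not depend on the past. At times $t>\tau^*$, the rule of level $j$ ignores the past and uses only bits $\xi_i$ with $i>\tau^*$. If $\tau^*\le M$, we are done.

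Suppose $\tau^*>M$, and call the $j$-checks in $(M,\min(k,\tau^*)]$ *old*. They share one marker $\tau\le s_0$. Indeed, if $k>N_j/2$, it is the last marker at or before $a_j$. If $k\le N_j/2$, it is the last negative marker, since $\min P_j>N_j/2$.

The free bits enter $(Y_t)_{M<t\le k}$ only through the parities of the old checks. By (H) with $s=s_0-\tau$, these parities are independent fair bits given all the other noise. So the law is unchanged if we set $z_t=\varepsilon_t$ at every $t\in(M,\min(k,\tau^*)]$ with $\lambda_t=j$. The resulting vector does not depend on the past. This proves the first claim.

Let $L(\psi)\le1$, and let $\psi'$ be the infimum of $\psi$ on each cylinder of length $k-M$. Then $0\le\psi-\psi'\le\theta^{k-M}$, and $\psi'$ has oscillation at most $1$. By (1.1), $\Phi(k)\le\theta^{k-M}+\theta^k\le2\theta^{k-m(k)}$. ∎

**Remark 1** Since the lemma holds for all pasts and $k-m(k)\to\infty$, the potential $g$ has only one compatible stationary measure.

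### 1.2.3 A function with large fluctuations

**Lemma 1.2.3** *There is $c_j>0$, depending only on $\delta_j$ and $m$, with the following property. If $N_j$ is large enough in terms of $\delta_j$ and $m$, there is $\mathcal E\subset A^{2N_j}$ such that the Hamming distance $F$ from $(Y_1,\dots,Y_{2N_j})$ to $\mathcal E$ satisfies*
$$\mathbb P(F=0)\ge\tfrac1{12},\qquad\mathbb P\big(F\ge c_jv(N_j)\big)\ge\tfrac12 .$$
*In particular $V_{2N_j}\ge\mathrm{Var}\,F\ge c_j^2v(N_j)^2/24$.*

*Proof.* Drop the index $j$ from $N,r,h,P,S_p,\delta$. Truncate at level $j$ on $[1,2N]$. As $2N\le k_{j+1}$, this changes probabilities by at most $10^{-4}$.

For a word $y=(u,\xi,z)\in A^{2N}$ and $1\le\tau\le N$, let $P_\tau(y)$ be the set of $p\in P$ such that $\tau+p$ is not a check of level less than $j$ in $y$. Membership of $p$ depends on $u$ in $(\tau+p-h,\tau+p)$. So changing one letter adds or removes at most one element. Put
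$$W_\tau(y)=\sum_{p\in P_\tau(y)}(-1)^{z_{\tau+p}+\sum_{i\in S_p}\xi_{\tau+i}},\qquad\mathcal E=\Big\{y:\max_{1\le\tau\le N}W_\tau(y)\ge\frac{\delta r}4\Big\}.$$

*When a block is present.* Condition on $\tau\in[1,N]$ being a $j$-marker. Another $j$-marker occurs in $(\tau,\tau+N]$ with probability at most $1/8$. Each $\tau+p$ is a check of lower level with probability at most $\sum_{i<j}r_i/(8N_i)\le1/16$. By Markov's inequality, $|P_\tau(Y)|<r/2$ has probability at most $1/8$.

Let $B_\tau$ be the event that $\tau$ is a $j$-marker and neither of these happens. The $B_\tau$ are disjoint, and their union has probability at least $\frac18\cdot\frac34=\frac3{32}$. On $B_\tau$, given $(u,\xi)$, the terms of $W_\tau(Y)$ are independent signs of mean $\delta$. By Hoeffding's inequality, $Y\in\mathcal E$ with conditional probability at least $1-e^{-\delta^2r/32}$. This gives the first estimate for large $N$.

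*When no block is present.* With probability at least $5/8$ there is no $j$-marker in $(-N,2N]$. Condition on $(u,\xi)$ in this event. Then $z_{\tau+p}=\varepsilon_{\tau+p}$ for all $\tau$ and all $p\in P_\tau(Y)$.

Suppose $m$ is regular. By Hoeffding's inequality, $\max_\tau W_\tau(Y)<\delta r/8$ except with probability $Ne^{-\delta^2r/128}$. The $S_p$ are disjoint, so changing one letter affects at most three terms of $W_\tau$ and changes it by at most $6$. Hence $F\ge\delta r/48$.

In the general case, let $D\le\delta r/8$ and fix $w\in A^{2N}$ with at most $D$ nonzero letters. Then $W_\tau(Y+w)$ is a sum of at most $r$ independent fair signs and at most $D$ other terms. A union bound over $\tau$ and $w$ shows that $F\le D$ has conditional probability at most
$$N\,(14eN/D)^D\,e^{-\delta^2r/128}.$$
Take $D=c\,r/\ln(N/r)$, with $c$ small in terms of $\delta$. The bound is then at most $Ne^{-\delta^2r/256}$.

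In both cases $r\asymp m(N)\ge\sqrt N$. So the exceptional probability tends to $0$, and the lower bound on $F$ has order $v(N)$. Finally, $\mathrm{Var}\,F\ge x^2\,\mathbb P(F=0)\,\mathbb P(F\ge x)$ for every $x>0$. ∎

**Theorem 1.2.4** *Let $|A|=8$ and let $m$ be admissible.*

1. *There is $c>0$ such that, for every large $n$, some finite-order Markov measure with positive transition probabilities satisfies Assumption 1 and $V_n\ge c\,v(n)^2$.*
2. *For every positive sequence $\omega_n\to0$, some chain with continuous positive potential satisfies Assumption 1 and $V_n\ge\omega_nv(n)^2$ for infinitely many $n$.*

*Proof.* Note that $v(n)\le4v(N)$ if $N\le n\le4N$. For the first part, use one level with $n/4<N_1\le n/2$; the constant $c_1$ does not depend on $N_1$. For the second, take each $N_j$ large enough for Lemma 1.2.3 and such that $\omega_{2N_j}\le c_j^2/384$. Lemmas 1.2.2 and 1.2.3 give both claims. ∎

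**Corollary 1.2.5** *Let $|A|=8$.*

1. *For $0\le\alpha<1$ and $\alpha\ne1/2$,*
$$\sup\{V_n(\mu):\ \Phi(k)\le2\theta^{k-k^\alpha}\text{ for all }k\}\asymp n^{\max(1,2\alpha)}.$$
*The same holds on every larger finite alphabet.*
2. *If $m(k)\ge\sqrt k$ and $m(k)/\sqrt k\to\infty$, with $m$ not necessarily admissible, some chain with continuous positive potential satisfies Assumption 1 and $\sup_nV_n/n=\infty$.*
3. *Corollary 1.1.3 admits no rate. For every positive $\omega_n\to0$, some chain with continuous positive potential has $\Phi(k)^{1/k}\to\theta$ and $V_n\ge\omega_nn^2$ infinitely often.*

*Proof.* 1. The upper bound is Theorem 1.1.2. The lower bound comes from independent uniform letters if $\alpha<1/2$, and from Theorem 1.2.4 if $\alpha>1/2$. On a larger alphabet, use only eight of the letters.

2. Define $\ell(1)=1$ and
$$\ell(k+1)=\min\Big\{(1+1/k)^{1/4}\ell(k),\ \inf_{i>k}m(i)/\sqrt i\Big\}.$$
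Then $\ell$ is nondecreasing and unbounded, and $\sqrt k\,\ell(k)\le m(k)$ is regular with $b=3/4$. Apply Theorem 1.2.4 to this sequence, with $\omega_n=1/\ell(n)$.

3. We may assume that $\omega_n\le1$ is nonincreasing. Let $m$ be the least concave majorant of $\max(\sqrt k,k\omega_k^{1/8})$, with $m(0)=0$. It is admissible. Since $\ln(ex)\le x$,
$$v(n)^2\ge m(n)^4/n^2\ge\omega_n^{1/2}n^2.\tag{1.5}$$
Apply Theorem 1.2.4 with $\omega_n^{1/2}$ in place of $\omega_n$, and use Remarks 1. ∎

## 1.3 Expanding maps of the interval

We now turn to the other class of observables in [MD], the functions of bounded variation. The next theorem shows that the inequality of [CMS] fails for $C^1$ maps, even when the mixing hypothesis of [MD] holds at an exponential rate. The passage from potentials to $C^1$ maps is that of Quas [Q]. The work lies in smoothing (1.2) without losing the mixing rate.

**Theorem 1.3.1** *Let $\omega_n\to0$ be positive and let $0<\eta\le1$. There is a Lebesgue-preserving map $T$ of $[0,1)$ with eight full branches, $C^1$ as a map of the circle and with $|T'-8|\le\eta$, such that:*

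1. *there are $C>0$ and $\rho<1$ such that, for all $\psi\in BV$, $\varphi\in L^1$ and $k\ge1$,*
$$|\mathrm{Cov}(\psi,\varphi\circ T^k)|\le C\rho^k\,\|\varphi\|_1\bigvee\psi;$$
2. *for infinitely many $n$, some $K_n:[0,1)^n\to\mathbb R$, $1$-Lipschitz in each variable, satisfies*
$$\mathrm{Var}\,K_n(y,Ty,\dots,T^{n-1}y)\ge\omega_nn^2 .$$

Take $\theta=1/2$, and take $\omega_n$ and $m$ as in (1.5). Choose $k_1$ so large that $m(k)\le\lfloor k/8\rfloor$ for $k\ge k_1$. Identify $(u,\xi,z)$ with the octal digit $4u+2\xi+z$, whose leading bit is $u$. Put $\pi(x)=\sum_ix_i8^{-i-1}$ and $\pi_t=\pi(Y_t,Y_{t-1},\dots)$.

Add independent uniform variables $U_t\in(0,1)$ to the noise. When $\lambda_t=j\ge1$, put $R_t=8^{-2N_j}U_t$. If moreover $t$ is a $j$-check with marker $\tau$, put $e_t=\tau-a_j$ and call the check *accepted* if
$$R_t<\pi_{e_t}<1-R_t .$$
We now set $z_t=Z_t^j$ only at accepted checks, and $z_t=\varepsilon_t$ otherwise. Observe that
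$$\text{a check is accepted whenever $u$ is not constant on }(e_t-2N_j,e_t].\tag{1.6}$$

In (1.2), this multiplies $\chi_j$ by $\min\{1,8^{2N_j}\min(\pi_{e_t},1-\pi_{e_t})\}$. The original $\chi_j$ is a finite signed sum of indicators of cylinders fixing $Y_t,\dots,Y_{e_t+1}$. The new factor is continuous on each corresponding octal interval and vanishes at both its ends. Hence $g=\tilde g\circ\pi$, with $\tilde g$ continuous on $[0,1]$ and $\tilde g(0)=\tilde g(1)=1/8$. Since $g$ is continuous, a stationary chain with this potential exists. Let $\mu$ be the law of its past.

**Lemma 1.3.2** *Let $q=\lfloor k/8\rfloor$. The conditional laws of $(Y_t)_{4q<t\le k}$ given two pasts are exponentially close in total variation as $k\to\infty$, uniformly in the pasts.*

*Proof.* Let $k_j<k\le k_{j+1}$ with $j\ge1$, and truncate at level $j$ using (1.3). Write $G=G(k)$. By (1.4), $G+2N_{j-1}\le q$, and $a_j\le q$ if $k>N_j/2$.

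Call $t\in(3q,k]$ *new* if it is a check of level $\lambda_t\ge1$ whose marker exceeds $2q$. For checks of level less than $j$ in this range, the marker always exceeds $2q+G$. New times of level $j$ exist only if $k>N_j/2$. So the set of new times depends only on $(u_t,\lambda_t)_{t\ge1}$, and $e_t>q$ for each of them.

For a new $t$ of level $i$, let $n_t$ be the largest $n\le e_t$ such that $u_{e_t},\dots,u_{e_t-n+1}$ are the leading bits of the first $n$ digits of $R_t$, or of the first $n$ digits of $1-R_t$. Let $B_1$ be the event that $n_t=e_t$ for some new $t$. A union bound over $t$ and $e_t$ gives $\mathbb P(B_1)\le2k^22^{-q}$. Outside $B_1$ there are two cases.

* If $n_t<2N_i$, the check is accepted by (1.6).
* If $n_t\ge2N_i$, acceptance is decided by $R_t$, which is almost surely irrational, and by $Y_{e_t-n_t},\dots,Y_{e_t}$. In this case put $I_t=[e_t-n_t,t]\subset[1,k]$. Its length is at most $n_t+N_i+a_i+1\le2n_t$.

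Let $B_2$ be the event that $B_1$ fails and the intervals $I_t$ cover $(3q,4q]$. Put $\delta=\sum_i\delta_i\le10^{-4}$, and fix an interval $I$ with right end $t$. The event $I_t=I$ requires $\lambda_t\ge1$, and a match of at least $|I|/2$ bits inside $I$ starting at one of at most $|I|$ places. This requirement depends only on the noise in $I$ and has probability at most $2\delta|I|2^{-|I|/2}$.

A minimal cover by intervals splits into two families of disjoint intervals. On $B_2$, one of them has total length at least $q/2$. By independence,
$$\mathbb P(B_2)\le2^{-q/8}\prod_{I\subset[1,k]}\big(1+2\delta|I|2^{-|I|/4}\big)\le2^{-q/8}e^{70\delta k}.$$
This is exponentially small, because $70\delta<(\ln2)/64$.

The event $B_1\cup B_2$ depends only on $(u_t,\lambda_t,U_t)_{t\ge1}$. Condition on these variables outside this event, and let $s$ be the first uncovered point of $(3q,4q]$. Let $O$ be the set of $t\in(s,k]$ with $\lambda_t=j$ that are not new. Every $I_t$ with $t>s$ lies in $(s,t]$. By induction on $t$, the vector $(Y_t)_{s<t\le k}$ is a function of the noise at positive times and of $(z_t)_{t\in O}$, and this function does not depend on the past.

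If $O$ contains no $j$-check, then $z_t=\varepsilon_t$ on $O$. Otherwise its $j$-checks share a marker $\tau\le2q$, and there is no $j$-marker in $(2q,s]$. The function above then does not involve the bits $\xi_i$, $2q<i\le2q+G$. Nor does the acceptance of the checks in $O$, which is decided by $(Y_t)_{t\le2q}$ and the $U_t$. By (H) with offset $2q-\tau$, these bits make the parities in $O$ independent and fair given the other noise.

In either case we may set $z_t=\varepsilon_t$ on $O$ without changing the conditional law. That law is therefore the same for all pasts. ∎

*Proof of Theorem 1.3.1.* The measure $\pi_*\mu$ has full support and no atoms, so its distribution function $H$ is a homeomorphism. Define $T$ by $T(H(y))=H(8y\bmod1)$. It preserves Lebesgue measure, and its itineraries have law $\mu$. By the definition of the potential, the inverse branch of $T$ with digit $a$ has derivative $\tilde g((a+H^{-1}(\cdot))/8)$. Hence $T'=1/(\tilde g\circ H^{-1})$, which gives the stated regularity and the bound on $T'$.

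Let $\psi\in BV$, and let $\psi'$ be its infimum on each cylinder interval of rank $k-4q\ge k/2$. Given $T^ky$, each such interval has conditional probability at most $(\sup g)^{k/2}$. So
$$0\le\mathbb E(\psi-\psi'\mid T^ky)\le(\sup g)^{k/2}\bigvee\psi.$$
The oscillation of $\psi'$ is at most $\bigvee\psi$, and Lemma 1.3.2 applies to $\psi'$. This proves the first claim.

Lemma 1.2.3 remains true for the modified chain. In the definition of $B_\tau$, require also that $u$ be non-constant on $(\tau-a_j-2N_j,\tau-a_j]$. This is an independent event of probability $1-2^{1-2N_j}$. By (1.6) it makes the checks of the block accepted, and the rest of that proof is unchanged.

Let $n=2N_j+1$. Let $\mathcal E'$ be the set of points whose first $2N_j$ digits, read backwards, form a word of $\mathcal E$. Define
$$K_n(y_0,\dots,y_{n-1})=\inf_{y'\in\mathcal E'}\sum_{i<n}|y_i-T^iy'| .$$
This function is $1$-Lipschitz in each variable. If $a(y)$ is the digit of $y$, the lift $y\mapsto a(y)+Ty$ is $9$-Lipschitz. Hence
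$$\mathbf 1_{\{a(y)\ne a(y')\}}\le9|y-y'|+|Ty-Ty'|.$$
Along orbits, therefore, $K_n\ge F/10$, and $K_n=0$ when $F=0$. By Lemma 1.2.3 and (1.5), the variance of $K_n$ is at least $c_j^2\,\omega_n^{1/2}N_j^2/2400$. This exceeds $\omega_nn^2$ if each $N_j$ is chosen large enough. ∎

**Remark 2** The cylinders of $T$ are intervals, so the typicality and conditional typicality estimates of [MD, Theorem 1.2.1] hold for $T$. Its ergodic sums of $BV$ functions fluctuate at most on the scale $\sqrt n$. The functions $K_n$ fluctuate on a scale as close to $n$ as we prescribe.

## 1.4 The critical case

Our results do not decide whether Assumption 1 implies the Gaussian inequality when $m(k)=O(\sqrt k)$ and $\sum m(k)k^{-3/2}=\infty$. For $m(k)=\sqrt k$, they place the worst variance between constant multiples of $n$ and $n\ln^2n$. For nearly linear $m$, such as $k/\ln(ek)$, the bounds on the standard deviation differ by the factor $\ln(en/m(n))$.
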